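\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{\bf A Short Proof of Exponential Growth of Dimension in Complete Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{OS} proved that the dimension of a complete simple game can be exponential in the number $n$ of players, even for disjunctive hierarchical games with equivalence classes of bounded size. Their proof, like the later construction of \citet{Kurz}, builds a code of pairwise incompatible coalitions. We give a proof of a few lines that needs no code. For even $n\ge4$, let a coalition win if, for some $i$, it contains more than $i$ of the first $2i$ players. This game has classes of size two, and a direct count shows that its dimension is at least $4\cdot 2^{n/2}/n^2$. An extension of the count recovers the lower bound of O'Dwyer and Slinko for their own games and shows that the dimension of our game is in fact $2^{n-o(n)}$.
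\end{abstract}

\begin{keyword}
simple game \sep complete simple game \sep hierarchical game \sep dimension
\end{keyword}
\end{frontmatter}

\section{Introduction}

A simple game records which coalitions of players are able to pass a decision. The easiest games to describe are the weighted ones, where a coalition wins when its total weight reaches a quota. Every simple game is an intersection of weighted games, and the least number needed is its \emph{dimension} \citep{TZ93}. With $n$ players the dimension can reach $2^{n/2-1}$ \citep{TZ99} and even $2^{n-o(n)}$ \citep{OKM}.

A game is \emph{complete} when its players can be ranked by their usefulness as coalition partners. Weighted games have this property, and so do the disjunctive hierarchical games of secret sharing \citep{Simmons}. \citet{FP} asked whether a complete game can have exponential dimension. \citet[Theorem~4]{OS} showed that this happens already among disjunctive hierarchical games whose equivalence classes have bounded size. This is the theorem that we reprove.

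We know of three earlier proofs of exponential growth in complete games. Two use the criterion of \citet{KN}, which calls for a family of losing coalitions no two of which can lose in the same weighted game of a representation. O'Dwyer and Slinko build such a family with a modular check digit and verify it by cases. Their lower bound is at most $3^{n/6}$. \citet[Theorem~3.7]{Kurz} obtains at least $4\cdot2^{n/2}/n^2$ with two classes of unbounded size. He matches the words of two constant weight codes, whose sizes he controls by bounds from coding theory \citep{GS}. The third proof, also given by Kurz, compares the number of complete games with the number of Boolean combinations of weighted games. It exhibits no game and does not apply to the hierarchical ones.

Our observation is that no such family has to be built. We arrange the players in $m$ ranked pairs and take \emph{all} $2^m$ coalitions with one player from each pair. They all lose, but one weighted game of a representation can account for at most $m^2$ of them. This is the whole proof (Theorem~\ref{main}). It uses no codes, no case distinction and no earlier result.

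The ingredients have precedents. The exchange of one senior player for two junior ones is that of O'Dwyer and Slinko. Coalitions with one player from each pair appear in the example of \citet[Theorem~1.7.5]{TZ99}, as presented by \citet{OKM}. Dividing by the size of a Hamming ball is the familiar argument of \citet{Gilbert}. What we add is the choice of a game in which this count can be made directly.

The material after Theorem~\ref{main} is not needed for its proof. In the rest of Section~3 we extend the count, recover the quantitative lower bound of O'Dwyer and Slinko, and improve the exponent to $n-o(n)$. In Section~4 we show that an auxiliary upper bound stated by them is incorrect, and we find the worst-case exponent for a fixed number of classes.

\section{Preliminaries}

\noindent\textbf{Simple Games and Weighted Games.}
\medskip

Let $P$ be a set of $n$ players. Its subsets are called coalitions.

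\begin{definition}
A simple game on $P$ is a division of the coalitions into winning and losing ones such that $\emptyset$ loses and supersets of winning coalitions win. It is weighted if there are weights $w(p)\ge0$, $p\in P$, and a quota $q>0$ such that $X$ wins exactly when $w(X)=\sum_{p\in X}w(p)\ge q$.
\end{definition}

\noindent\textbf{Complete and Hierarchical Games.}
\medskip

Following \citet{Isbell}, we call player $a$ \emph{at least as desirable} as player $b$ if $X\cup\{a\}$ wins whenever $X\cup\{b\}$ wins and $a,b\notin X$. Two players are \emph{equivalent} if each is at least as desirable as the other. A game is \emph{complete} if any two players are comparable.

\begin{definition}
Partition $P$ into nonempty levels $P_1,\ldots,P_m$, put $Q_i=P_1\cup\cdots\cup P_i$, and fix positive integer thresholds $k_1<\cdots<k_m$. In the disjunctive hierarchical game with these data, a coalition $X$ wins if and only if $|X\cap Q_i|\ge k_i$ for some~$i$.
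\end{definition}

Replacing a member of $X$ by a non-member from the same or an earlier level decreases none of the numbers $|X\cap Q_i|$. So these games are complete, and players on the same level are equivalent.
\medskip

\noindent\textbf{Dimension.}
\medskip

A \emph{representation} of a game $H$ is a list of weighted games on $P$, its \emph{components}, such that a coalition wins in $H$ if and only if it wins in every component. Thus each losing coalition of $H$ loses in at least one component.

\begin{definition}
The dimension $\dim H$ is the least number of components in a representation of~$H$.
\end{definition}

For each losing coalition $Y$, the game ``contain a player outside $Y$'' is weighted, and these games together represent $H$. Hence $\dim H$ is at most the number of losing coalitions \citep[cf.][]{TZ99}. In particular $\dim H\le2^n$, so only lower bounds are at issue.

\section{The Main Results}

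\noindent\textbf{Games with Two Players on Each Level.}
\medskip

Let $D_m$ be the disjunctive hierarchical game with levels $P_i=\{2i-1,2i\}$ and thresholds $k_i=i+1$, $i=1,\ldots,m$. A coalition wins if it contains more than $i$ of the first $2i$ players for some $i$.\footnote{Up to a loop and a coloop, the losing coalitions are the independent sets of a Catalan matroid \citep{Ardila,BMN}. We do not use this.}

The equivalence classes are exactly the levels. Indeed, a coalition with one player from each of $P_1,\ldots,P_i$ becomes winning when the other player of $P_i$ joins it, but not when a later player does.

The smallest interesting case already contains the key step.

\begin{example}
In $D_3$ the coalitions $\{1,3,5\}$ and $\{2,4,6\}$ lose, while $\{1,2\}$ and $\{3,4,5,6\}$ win. Both couples of coalitions use the same six players, so no choice of weights and quota can produce these four outcomes.
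\end{example}

\begin{theorem}\label{main}
For $m\ge2$ and $n=2m$,
\[
\dim D_m\ \ge\ \frac{2^m}{m^2}\ =\ \frac{4\cdot 2^{n/2}}{n^2}.
\]
Hence the worst-case dimension is exponential in the number of players for complete games, and even for disjunctive hierarchical games with two players in each equivalence class.
\end{theorem}

\begin{proof}
Call a coalition a \emph{transversal} if it has exactly one player from each level. All $2^m$ transversals lose in $D_m$, so each loses in some component of a given representation. It suffices to show that at most $m^2$ of them lose in any one component.

Let the transversals $Y,Z$ lose in a component with weights $w$ and quota $q$. Suppose that they differ on three levels $i<j<l$. Give the whole of the first level to $Y$ and the whole of the other two to $Z$:
\[
Y'=(Y\cup P_i)\setminus(P_j\cup P_l),\qquad Z'=(Z\setminus P_i)\cup P_j\cup P_l .
\]
Both win in $D_m$, because $|Y'\cap Q_i|=i+1$ and $|Z'|=m+1$. This gives the contradiction
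\[
2q\le w(Y')+w(Z')=w(Y)+w(Z)<2q .
\]
So the transversals losing in this component differ from any fixed one of them on at most two levels, and there are at most $1+m+\binom m2\le m^2$ of them.
\end{proof}

\noindent\textbf{Arbitrary Disjunctive Hierarchical Games.}
\medskip

Let $H$ be any disjunctive hierarchical game, and put $Q_0=\emptyset$ and $k_0=1$. Group consecutive levels into \emph{blocks} $B_j=Q_{t_j}\setminus Q_{t_{j-1}}$, where $0=t_0<t_1<\cdots<t_s=m$. Call a coalition $Y$ \emph{tight} if it loses and $|Y\cap Q_{t_j}|=k_{t_j}-1$ for all $j$. Equivalently, for each $j$ its part $X=Y\cap B_j$ satisfies
\begin{equation}\label{tight}
|X\cap Q_i|\le k_i-k_{t_{j-1}}\quad(t_{j-1}<i\le t_j),\quad\text{with equality for } i=t_j .
\end{equation}
If $N_j$ subsets $X\subseteq B_j$ satisfy \eqref{tight}, then there are $N_1\cdots N_s$ tight coalitions. When the blocks are single levels, $N_i=\binom{|P_i|}{k_i-k_{i-1}}$. In $D_m$ the tight coalitions are then the transversals.

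\begin{lemma}\label{swap}
Let two distinct tight coalitions $Y,Z$ lose in the same component of a representation of $H$, and let $B_j$ be the first block on which they differ. Then at most one player of $Y\setminus Z$ lies in the later blocks.
\end{lemma}

\begin{proof}
Since $|Y\cap B_j|=|Z\cap B_j|$, there is a player $z\in(Z\setminus Y)\cap B_j$. Suppose that two players $x,y\in Y\setminus Z$ lie in later blocks. Then $(Y\cup\{z\})\setminus\{x,y\}$ has $k_{t_j}$ members in $Q_{t_j}$, and $(Z\setminus\{z\})\cup\{x,y\}$ has $k_m$ members. Both win, yet their total weight in the component equals that of $Y$ and $Z$. This is impossible.
\end{proof}

We first apply the lemma to the games of O'Dwyer and Slinko. For $k,m\ge2$, let $H_{k,m}$ have $|P_1|=k$, $|P_2|=\cdots=|P_m|=2k$ and thresholds $2,4,\ldots,2m$. The lower bound below is that of their Lemma~2, now without the check digit.

\begin{proposition}\label{original}
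For $k,m\ge2$ and $n=k(2m-1)$,
\[
k^{m-1}\le\dim H_{k,m}\le(n+1)^{2m-1}.
\]
Thus $\dim H_{k,m}$ grows exponentially in $n$ for fixed $k$, and polynomially for fixed~$m$.
\end{proposition}

\begin{proof}
Take the levels as blocks and split each of $P_2,\ldots,P_m$ into $k$ couples. The $k^m$ coalitions made of one player of $P_1$ and one couple from every other level are tight. By Lemma~\ref{swap}, any two of them losing in the same component differ on only one level. Fix one that loses in a given component. The others losing there all differ from it on the same level, since otherwise two of them would differ on two levels. So at most $k$ lose in each component, and at least $k^{m-1}$ components are needed.

The upper bound holds because a losing coalition has at most $2m-1$ members.
\end{proof}

Counting all tight coalitions gives a general bound.

\begin{theorem}\label{general}
Let $H$ be a disjunctive hierarchical game with $n$ players. For any division into blocks for which tight coalitions exist,
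\[
\dim H\ \ge\ \frac{N_1\cdots N_s}{n^2\,(N_1+\cdots+N_s)} .
\]
\end{theorem}

\begin{proof}
Fix a tight coalition $Z$ that loses in a given component. Tight coalitions have the same number of members in each block. So, by Lemma~\ref{swap}, every tight coalition losing in this component arises from $Z$ in two steps: replace the part in one block by a set satisfying \eqref{tight}, and then exchange at most one member for a non-member. The first step allows at most $N_1+\cdots+N_s$ choices and the second at most $1+|Z|(n-|Z|)\le n^2$. Each of the $N_1\cdots N_s$ tight coalitions must lose in some component.
\end{proof}

Exponential dimension is therefore the rule for games with small levels.

\begin{corollary}\label{every}
If a disjunctive hierarchical game $H$ with $n$ players and $m$ levels satisfies $0<k_i-k_{i-1}<|P_i|$ for $i=1,\ldots,m$, where $k_0=1$, then $\dim H\ge 2^{m-1}/(mn^2)$. If, in addition, every level has at most $b$ players, then $\dim H\ge2^{n/b-1}/n^3$.
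\end{corollary}

\begin{proof}
Take the levels as blocks. Every $N_i$ is at least $2$, so $N_1\cdots N_m\ge2^{m-1}N_i$ for each $i$. Sum over $i$ and apply Theorem~\ref{general}. For the second claim use $n/b\le m\le n$.
\end{proof}

\noindent\textbf{The Base of the Exponent.}
\medskip

Longer blocks show that $D_m$ has the same exponential rate as the worst simple games.

\begin{theorem}\label{rate}
With $n=2m\to\infty$, we have $\dim D_m=2^{\,n-O(\sqrt n\log n)}$.
\end{theorem}

\begin{proof}
Consider a block $B_j$ of $u$ levels. Condition \eqref{tight} asks for $u$ of its $2u$ players, at most $i$ of them from its first $i$ levels for each $i$. Any set $X$ of $u$ players of the block meets this condition after a cyclic shift of the levels of the block: start just after a maximum of the partial sums of the numbers $|X\cap P_i|-1$, whose total over the block is zero. (This is the device of \citealp{DM}.) Therefore
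\[
4^u\ \ge\ N_j\ \ge\ \frac1u\binom{2u}{u}\ \ge\ \frac{4^u}{u(2u+1)}\ \ge\ \frac{4^u}{n^2}.
\]
Put $r=\lceil\sqrt m\,\rceil$ and use at most $r$ blocks of at most $r$ levels each. Theorem~\ref{general} gives $\dim D_m\ge 2^n/(n^{2r+2}\,r\,4^r)$, while $\dim D_m\le2^n$.
\end{proof}

\section{Problems with the upper bounds}

Two auxiliary statements in the arXiv version of \citet{OS} need care. Neither affects their theorem on exponential growth.

First, their Lemma~2 also asserts that $\dim H_{k,m}\le k^m(2k-1)^{m-1}$. This number counts the coalitions with one player from the first level and two from each of the others, but $H_{k,m}$ has further maximal losing coalitions. The inequality itself fails, which is why Proposition~\ref{original} has a different upper bound.

\begin{example}
Let $k=2$ and $m=2u+1$, so that $n=8u+2$ and the asserted bound is $2\cdot36^u$. Take $P_1$ as the first block and group the other levels in twos. Then $N_1=2$. In each of the other $u$ blocks, \eqref{tight} asks for four players, at most two of them from the earlier level, so $N_j=1+16+36=53$. By Theorem~\ref{general},
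\[
\dim H_{2,2u+1}\ \ge\ \frac{2\cdot53^u}{(8u+2)^2(53u+2)},
\]
which exceeds $2\cdot 36^u$ for all large $u$.
\end{example}

Second, their Theorem~3 speaks of polynomial worst-case growth when the number of classes is bounded. This describes the games $H_{k,m}$, but it is not an upper bound for all disjunctive hierarchical games, as the two-class example of \citet{Kurz} shows. Our count gives the exponent for any fixed number of classes. The upper bound below is a form of Kurz's Lemma~3.1. For $m=2$ his lower bound is better than ours by a polynomial factor.

\begin{theorem}\label{fixed}
Let $m\ge2$ and let $n$ be a positive multiple of $2m$. Every complete game with $n$ players and at most $m$ equivalence classes has dimension at most $2^{n-n/m}$. Some disjunctive hierarchical game with $n$ players and $m$ levels has dimension at least $2^{n-n/m}/(m\,n^{m+1})$.
\end{theorem}

\begin{proof}
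Let $A$ be a largest class, so that $|A|\ge n/m$. For each losing $S\subseteq P\setminus A$, let $a$ be the largest number of players of $A$ that can join $S$ without making it win. Give weight $0$ to the players of $S$, weight $1$ to those of $A$ and weight $a+1$ to all others, and take quota $a+1$. A coalition losing in this weighted game consists of a subset of $S$ and at most $a$ players of $A$, so it loses in the original game. Conversely, a coalition $Y$ losing in the original game loses in the weighted game of $S=Y\setminus A$. We thus have a representation with at most $2^{n-|A|}$ components.

For the lower bound, write $n=2rm$, take $m$ levels of size $2r$ with $k_i=ir+1$, and use the levels as blocks. Then every $N_i$ equals $\binom{2r}{r}\ge 2^{n/m}/n$, and Theorem~\ref{general} gives the claim.
\end{proof}

\section{Conclusion and open questions}

Exponential growth of dimension in complete games follows from one exchange of players and one count of transversals in the game $D_m$. The same reasoning applies to other disjunctive hierarchical games and shows that $D_m$ has dimension $2^{n-o(n)}$. We leave two questions.
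\begin{itemize}
\item What is the order of $n-\log_2\dim D_m$? Theorem~\ref{rate} bounds it by $O(\sqrt n\log n)$.
\item Does $D_m$ have, up to a polynomial factor, the largest dimension among disjunctive hierarchical games with $2m$ players?
\end{itemize}

\end{document}
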